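# Counting Distinct Objects over Sliding Windows of Randomly Ordered Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Cheema and Lin count distinct objects over sliding windows of arbitrary lengths. They analyse their smallest sketch under the assumption that objects are independent of their arrival times. We determine how much space the problem needs when the order of the objects is random.

Consider $N$ elements over a domain of size $m=N^{\Theta(1)}$, with windows specified by their number of elements and constant confidence per query. For sufficiently small $\epsilon$ with $\min(m,N)\ge\epsilon^{-2}$, we prove that $\epsilon$-approximation takes

$$\Theta\big(\epsilon^{-2}+\log N\,\log^2(1/\epsilon)\big)\ \text{bits}.$$

The lower bound holds even for independent draws from an unknown distribution. The upper bound holds for a random order of any multiset. It is smaller than the bound $\Omega(\epsilon^{-2}\log N+\epsilon^{-1}\log^2N)$ known for adversarial order. We also give a tight bound for windows specified by arbitrary time-stamps from a large range.

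## 1 Introduction

A monitoring system is often asked how many different users, vehicles or clients it has seen recently, and the meaning of "recently" is chosen only at query time. One small sketch must therefore serve windows of every length.

Zhang, Zhang, Cheema and Lin [16] give two such sketches. For constant confidence, the first stores $O(\epsilon^{-2}\log m)$ time-stamps. The second stores a $k$-skyband with $O(\epsilon^{-2}\log N)$ entries in expectation. That expectation is derived for identically distributed objects that are independent of the time-stamps. The synthetic data of [16] is likewise generated by pairing objects with time-stamps at random.

Braverman *et al.* [1] later gave nearly matching bounds for adversarial streams. Their hard instances depend on a carefully arranged order, so they do not show how far the sketches of [16] can be improved in the random setting. We answer this question. All our results are for a fixed confidence $1-\delta\ge2/3$ per query, and the first two concern windows specified by their number of elements.

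1. **Lower bound.** Let $\epsilon$ be sufficiently small and $M=\min(m,N)\ge\epsilon^{-2}$. Every sketch needs $\Omega(\epsilon^{-2}+\log M\log^2(1/\epsilon))$ bits, even on i.i.d. streams. The second term is new. We construct distributions whose expected distinct counts can be set independently, each to one of $\Omega(\epsilon^{-1/2})$ distinguishable values, at $\Omega(\log(1/\epsilon))$ window lengths per doubling.

2. **Matching sketch.** On randomly ordered streams, $O(\epsilon^{-2}+\log m+\log N\log^2(1/\epsilon))$ bits suffice, including the hash functions. If one window length is announced in advance, $O(\epsilon^{-2}+\log(mN))$ bits suffice. The factor $\log^2(1/\epsilon)$ is thus caused by arbitrary lengths.

3. **Time-stamps.** Suppose that the objects are randomly ordered but windows are specified by arbitrary time-stamps in $[T]$. Then the complexity is $\Theta(\epsilon^{-2}+\epsilon^{-1}\log N\log T)$, provided that $\epsilon$ is sufficiently small, $\epsilon^{-2}\le N\le m\le N^{O(1)}$ and $T\ge N^3$.

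For example, let $m=N$ and $\epsilon=(\log N)^{-1/2}$. The first sketch of [16] uses $O(\log^3N)$ bits, and adversarial order requires $\Omega(\log^{2.5}N)$. In random order, one window length costs $O(\log N)$ bits and arbitrary lengths cost $\Theta(\log N(\log\log N)^2)$.

Section 2 gives definitions and earlier work. Sections 3, 4 and 5 prove the three results, and Section 6 concludes.

## 2 Background Information

### 2.1 Problem Statement

A stream is a sequence $x_1,\dots,x_N$ of objects from $[m]$, where $m,N\ge2$. Until Section 5, the time-stamp of $x_i$ is $i$. For $1\le w\le\tau\le N$, put

$$n(\tau,w)=|\{x_{\tau-w+1},\dots,x_\tau\}|.$$

A stream is *exchangeable* if its law is invariant under permutations of the positions. Equivalently, it is a uniformly random ordering of a possibly random multiset. An i.i.d. stream is exchangeable.

**Accuracy.** A one-scan sketch is *$(\epsilon,\delta)$-accurate* on a class of streams if, for every law in the class and every fixed $(\tau,w)$, its answer $A$ to the query $w$ at time $\tau$ satisfies

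$$\Pr\big[\,|A-n(\tau,w)|\le\epsilon\, n(\tau,w)\,\big]\ge1-\delta.$$

The probability is over the stream and the sketch's coins. The sketch does not know the law, and it must approximate the count in the actual window.

**Space.** We count the bits retained between arrivals, in the worst case. The upper bounds include the clock and all random seeds. The lower bounds allow a free clock and a free random string. We do not optimise running time. Logarithms are binary unless written $\ln$.

### 2.2 Related Work

#### 2.2.1 Distinct Counting Sketches

For a whole stream, Kane, Nelson and Woodruff [11] achieve the optimal $O(\epsilon^{-2}+\log m)$ bits. Section 4.3 adapts their hashing and their moving base level, which build on linear counting [14].

For sliding windows in adversarial order, Braverman *et al.* [1] use

$$O\big(\epsilon^{-2}\log N\log(1/\epsilon)\log\log N+\epsilon^{-1}\log^2N\big)$$

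bits. For $\epsilon$ not too small, they prove a lower bound of $\Omega(\epsilon^{-2}\log N+\epsilon^{-1}\log^2N)$. Our Section 4.5 borrows the merging of time blocks from [2, 5], and the assignment of hash cells to blocks from [1].

#### 2.2.2 Random Streams

Lower bounds of order $\epsilon^{-2}$ for whole streams are due to Chakrabarti, Cormode and McGregor [3] in random order, and to Woodruff [15] for certain i.i.d. streams. We include a short proof of that term for our parameter range. We know of no earlier bound on the additional cost of arbitrary window lengths in these models.

#### 2.2.3 Accumulation Curves

The expected distinct count as a function of the sample size is known in statistics as the species accumulation curve. We use the classical rarefaction formula for it [8, 9]. The curve is essentially a Laplace transform of the frequencies. Cohen [4] sketches this transform at all arguments, using a logarithmic factor more space than one distinct counter.

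Laplace transforms of probability measures have polylogarithmic metric entropy [7]. The rate $\log^2(1/\epsilon)$ per unit length is familiar from functions analytic in a strip [12]. Inverting the Laplace transform by Mellin analysis is also classical [13]. Our lower bound uses this tool in a localised form that preserves positivity over arbitrarily many scales.

## 3 The Lower Bound

When the $i$th object has probability about $i^{-2}$, a window of length $w$ contains about $\sqrt w$ distinct objects. We perturb this distribution so that the relative deviations from $\sqrt w$ encode a long message, with each symbol readable by one query.

### 3.1 Prescribing the Curve

**Lemma 1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma\ge1$, $u_j=2\pi j/\sigma$ and $w_j=e^{u_j}$ for $j\in\mathbb Z$. Let $(b_j)$ be a finitely supported real sequence with $|b_j|\le ce^{-2\sigma}$. Then there is a continuous function $\rho$ on $(0,\infty)$ with $\frac18p^{-3/2}\le\rho(p)\le\frac12p^{-3/2}$ such that*

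$$G(w):=\int_0^\infty(1-e^{-wp})\rho(p)\,dp$$

*satisfies $G(w_j)=\sqrt{w_j}\,(1+b_j)$ for every $j$.*

**Proof.** For $0<\operatorname{Re}z<1$, integration by parts gives

$$\int_0^\infty(1-e^{-wp})p^{-z-1}\,dp=w^z\,\Gamma(1-z)/z.$$

Put $K(\xi)=(\frac12+i\xi)/\Gamma(\frac12-i\xi)$. Then $K(0)=1/(2\sqrt\pi)$, and for real $\xi$,

$$K(\xi)\int_0^\infty(1-e^{-wp})\,p^{-3/2-i\xi}\,dp=w^{1/2+i\xi}.\tag{1}$$

Let $\Lambda(\xi)=\sigma^{-1}\max(0,1-|\xi|/\sigma)$, and define

$$\phi(u)=\int\Lambda(\xi)e^{i\xi u}d\xi=\Big(\frac{\sin(\sigma u/2)}{\sigma u/2}\Big)^2,\qquad \psi(u)=\int\Lambda(\xi)K(\xi)e^{i\xi u}d\xi.$$

The function $\psi$ is real because $K(-\xi)=\overline{K(\xi)}$. Set

$$\rho(p)=p^{-3/2}\Big(K(0)+\sum_jb_j\,\psi(-\ln p-u_j)\Big).$$

By (1) and Fubini's theorem,

$$G(w)=\sqrt w\,\Big(1+\sum_jb_j\,\phi(\ln w-u_j)\Big).$$

Since $\phi(0)=1$ and $\phi(u_j)=0$ for $j\ne0$, this takes the required values.

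It remains to bound $\rho$. The function $K$ is entire. As $\pi/2<1.8$, Stirling's formula gives $|K(z)|=O(e^{1.8|\operatorname{Re}z|})$ for $|\operatorname{Im}z|\le1$. By Cauchy's estimates, $K$, $K'$ and $K''$ are $O(e^{1.8\sigma})$ on $[-\sigma,\sigma]$.

The function $\Lambda K$ is continuous, compactly supported and piecewise smooth. Both its $L^1$ norm and the total variation of its derivative are $O(e^{1.8\sigma})$. Two integrations by parts therefore give

$$|\psi(u)|=O\big(e^{1.8\sigma}/(1+u^2)\big).$$

Hence $\sum_j|\psi(u-u_j)|=O(\sigma e^{1.8\sigma})=O(e^{2\sigma})$, uniformly in $u$. For small enough $c$, the sum in the definition of $\rho$ is at most $K(0)/2$ in absolute value. The bounds on $\rho$ follow. ∎

The permitted amplitude does not depend on how many values are prescribed. This lets us use all scales at once.

**Lemma 2.** *In the setting of Lemma 1, there is a distribution on $[m]$ for which the expected number $\mu(v)$ of distinct objects in $v$ independent draws satisfies*

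$$\big|\mu(\lceil w_j\rceil)-\sqrt{w_j}\,(1+b_j)\big|\le7\qquad\text{whenever }1\le w_j\le m.$$

**Proof.** The function $p\mapsto\int_p^\infty\rho$ decreases continuously and strictly from $\infty$ to $0$, and is at most $p^{-1/2}$. Its inverse $p(y)$ satisfies $p(y)\le y^{-2}$, and

$$G(v)=\int_0^\infty(1-e^{-vp(y)})\,dy.$$

Give object $i$ probability $p(i)$ for $2\le i\le m$. These probabilities sum to less than $1$, and object $1$ receives the remainder.

For an integer $1\le v\le m$, we pass from $G(v)$ to $\mu(v)$ in four steps.

- Replacing the integral by the sum over integers $i\ge2$ costs at most $2$, by monotonicity.
- Dropping the terms $i>m$ costs at most $v/m\le1$.
- Replacing $e^{-vp(i)}$ by $(1-p(i))^v$ costs at most $1$ in total, since $0\le e^{-vp}-(1-p)^v\le ve^{-(v-1)p}p^2/2\le p$.
- Adding object $1$ costs at most $1$.

Finally, $G$ is increasing and concave with $G(0)=0$. So $0\le G(\lceil w_j\rceil)-G(w_j)\le G(w_j)/w_j\le2$. ∎

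### 3.2 Space Requirement

In the next two lemmas, $\epsilon$ is below a sufficiently small absolute constant and $M=\min(m,N)$. We consider an $s$-bit sketch that is $(\epsilon,1/3)$-accurate on i.i.d. streams.

**Lemma 3.** *If $M\ge\epsilon^{-12}$, then $s=\Omega(\log M\log^2(1/\epsilon))$.*

**Proof.** Take $\sigma=\frac15\ln(1/\epsilon)$, so that $\sqrt\epsilon\le ce^{-2\sigma}$. The set $\mathcal I=\{j:\epsilon^{-6}\le w_j\le M\}$ has size $\Omega(\log M\log(1/\epsilon))$.

Let $q=\lfloor\epsilon^{-1/2}/10\rfloor$. For $j\in\mathcal I$, choose $b_j$ independently and uniformly from $\{10\epsilon i:0\le i<q\}$. Set all other $b_j$ to zero. Run the sketch on $N$ draws from the distribution of Lemma 2.

Fix $b$ and $j\in\mathcal I$, and put $n=n(N,\lceil w_j\rceil)$. The indicators that different objects occur in the window are negatively correlated. Hence $\operatorname{Var}n\le\mathbb En\le2\sqrt{w_j}$. Since $\sqrt{w_j}\ge\epsilon^{-3}$, Lemma 2 and Chebyshev's inequality give

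$$|n-\sqrt{w_j}(1+b_j)|\le2\epsilon\sqrt{w_j}$$

with probability at least $1-2\epsilon$. With probability at least $2/3-2\epsilon\ge1/2$, the sketch's answer is therefore within $4\epsilon\sqrt{w_j}$ of $\sqrt{w_j}(1+b_j)$. Such an answer determines $b_j$.

Let $Z$ consist of the final state and the coins. The coins are independent of $b$, and the $b_j$ are independent of each other. By Fano's inequality,

$$s\ge I(b;Z)\ge\sum_{j\in\mathcal I}I(b_j;Z)\ge|\mathcal I|\big(\tfrac12\log q-1\big).\qquad∎$$

**Lemma 4** (cf. [3, 15]). *If $M\ge\epsilon^{-2}$, then $s=\Omega(\epsilon^{-2})$.*

**Proof.** Let $k=\lfloor c'\epsilon^{-2}\rfloor$ for a small constant $c'\le1/4$, and suppose that $s\le k/4$. Draw objects uniformly from $[2k]$. Let $S$ be the set of objects in the first $k$ draws. Given the coins and the resulting state, independently resample this prefix from its conditional law, and let $S'$ be the new set.

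For a small absolute constant $\gamma>0$ and any fixed set $U$ of size at most $k$,

$$\Pr[|S\setminus U|\le\gamma k]\le\binom{2k}{\lfloor\gamma k\rfloor}\Big(\frac{1+\gamma}2\Big)^k\le2^{-k/2}.$$

Summing over the states gives $\Pr[|S\setminus S'|\le\gamma k]\le2^{s-k/2}=o(1)$ as $\epsilon\to0$.

Continue both runs with the same fresh draws, whose number is Poisson with mean $k$. Their set $V$ contains each object independently with probability $1-e^{-1/2}$. With probability $1-o(1)$, the total length is at most $4k\le N$. Query the whole stream seen so far.

The two runs give the same answer, and both are accurate with probability at least $1/3-o(1)$. In that event,

$$\big||S\cup V|-|S'\cup V|\big|\le4\epsilon k.$$

Given $S$ and $S'$ with $|S\setminus S'|>\gamma k$, this difference is a signed sum of more than $\gamma k$ independent Bernoulli variables with mean $e^{-1/2}$. By the Berry–Esseen theorem, the inequality has probability $O((\epsilon k+1)/\sqrt k)=O(\sqrt{c'})+o(1)$. This is a contradiction for small $c'$. ∎

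If $M<\epsilon^{-12}$, then $\log M\log^2(1/\epsilon)=O(\epsilon^{-2})$. The two lemmas therefore prove the following.

**Theorem 1.** *There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $M=\min(m,N)\ge\epsilon^{-2}$, every sketch that is $(\epsilon,1/3)$-accurate on i.i.d. streams uses $\Omega(\epsilon^{-2}+\log M\log^2(1/\epsilon))$ bits.*

## 4 Prefix-based Sketches

### 4.1 Outline

In random order, the last $w$ elements have the same law as the first $w$. If the count is at least of order $\epsilon^{-2}$, it is concentrated enough that the prefix can stand in for the window. We record the prefix counts, compressed to $O(\log^2(1/\epsilon))$ bits per doubling of $w$.

Smaller counts are not sufficiently concentrated. For these we keep exact hash-cell counts for a few suffixes, and use the prefix only to estimate the gap between such a suffix and the requested window.

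Throughout this section we condition on the multiset, so the order is uniformly random. The sketch has one parameter $R\ge4$, a power of $4$, which will be of order $\epsilon^{-2}$.

We write $X\preceq Y$ if, for every $\eta>0$, there is $C$ such that

$$\Pr[X>CY]\le\eta\quad\text{whenever }R\ge C.$$

Here $C$ does not depend on the multiset, $m$, $N$ or the query. This relation is transitive and is preserved by sums with a bounded number of terms.

### 4.2 Fluctuations of the Counts

Consider a random ordering of a multiset of symbols, some of which may be blanks. Let $P(v)$ count the distinct non-blank symbols in the first $v$ positions. Let $Q(v)$ count them in the last $v$ positions at time $\tau$. On $0\le v\le\tau$, these two processes have the same law. We never assume that they are independent.

Put $\mu(v)=\mathbb EP(v)$. The increment $\mu(v)-\mu(v-1)$ is the probability that position $v$ holds a new non-blank symbol. It lies in $[0,1]$ and is nonincreasing by exchangeability. Consequently,

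$$0\le\mu(v)-\mu(u)\le\mu(v)\,\frac{v-u}{v}\qquad(0\le u\le v,\ v\ge1).\tag{2}$$

We use the following facts from [10]. The inclusion indicators of a uniform sample without replacement are negatively associated. So are nondecreasing functions of disjoint groups of them. For negatively associated variables $U_y$, we have $\mathbb E\prod f_y(U_y)\le\prod\mathbb Ef_y(U_y)$ whenever the $f_y$ are nonnegative and monotone in the same direction.

**Lemma 5.** *Let $0\le a\le b\le N$ and $\Delta=\mu(b)-\mu(a)$. Then $\operatorname{Var}(P(b)-P(a))\le\Delta$, and*

$$\mathbb E\max_{a\le u\le v\le b}\big|P(v)-P(u)-(\mu(v)-\mu(u))\big|=O(\sqrt\Delta).$$

**Proof.** Put $Z=P(b)-P(a)$. Let $U_y$ indicate that the non-blank symbol $y$ is absent from the first $a$ positions. If it is absent, all its copies remain. Its conditional probability $\pi_y$ of appearing in $(a,b]$ therefore does not otherwise depend on the history.

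Apply negative association first to $(a,b]$ given the history, and then to the $U_y$. For all real $\theta$, this gives

$$\mathbb Ee^{\theta Z}\le\mathbb E\prod_y\big(1+U_y\pi_y(e^\theta-1)\big)\le\exp\big(\Delta(e^\theta-1)\big).\tag{3}$$

Comparing second-order terms at $\theta=0$ proves the variance bound.

Let $X(v)=P(v)-P(a)-(\mu(v)-\mu(a))$. It suffices to bound $\mathbb E\max|X(v)|$. If $\Delta\le1$, use $|X(v)|\le Z+\Delta$.

Otherwise, for $0\le l\le\lfloor\log\Delta\rfloor$ and $0\le i\le2^l$, let $v_{l,i}$ be the least $v\ge a$ with $\mu(v)-\mu(a)\ge i\Delta2^{-l}$. These grids are nested. Between consecutive points of grid $l$, the mean increases by at most $\Delta2^{-l}+1\le2\Delta2^{-l}$.

Let $D_l$ be the largest absolute increment of $X$ between consecutive points of grid $l$. By (3) and Jensen's inequality, for $0<\theta\le1$,

$$\mathbb ED_l\le\frac{\ln 2^{l+1}}{\theta}+2\Delta2^{-l}\theta.$$

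Taking $\theta=(\Delta2^{-l})^{-1/2}$ gives $\mathbb ED_l\le(l+3)\sqrt{\Delta2^{-l}}$.

On the finest grid, $|X|\le\sum_lD_l$, and this sum has expectation $O(\sqrt\Delta)$. Between consecutive points of that grid, $\mu$ increases by at most $4$. Monotonicity of $P$ and $\mu$ thus extends the bound at an additive cost of $4$. After the last grid point, $X$ is almost surely constant. ∎

If there are no blanks and $v\ge1$, then $P(v)\ge1$ and $\Pr[P(v)<\mu(v)/2]\le4/\mu(v)$. Together with Markov's inequality, this gives

$$\mu(v)\preceq P(v)\preceq\mu(v),\tag{4}$$

and the same holds for $Q$.

### 4.3 Cells and Levels

We use three mutually independent hash functions.

- The *level* $\ell(x)$ is the number of leading zeros of a pairwise independent $\lceil\log m\rceil$-bit hash of $x$.
- The function $g:[m]\to[R^3]$ is pairwise independent.
- The function $f:[R^3]\to[R]$ is $k$-wise independent, where $k=4\log R$.

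The *cell* of $x$ is $f(g(x))$. The seeds take $O(\log m+\log^2R)$ bits.

The *level-$j$ stream* replaces $x$ by its cell if $\ell(x)\ge j$, and by a blank otherwise. Given the hash functions, it is randomly ordered. We denote its counts and conditional mean by $P_j,Q_j,\mu_j$. All three are at most $R$.

Put $F(y)=R(1-(1-1/R)^y)$ and $\lambda_j(n)=n2^{-j}/R$. Call a level $j$ *$C$-good for $n$* if $\lambda_j(n)\le C$ and, in addition, either $j=0$ or $\lambda_j(n)\ge1/C$.

**Lemma 6.** *Fix a constant $C_0$. Suppose that a fixed set of $n\ge1$ objects hits $Y$ cells at a level $j$ that is $C_0$-good for $n$. With $\lambda=\lambda_j(n)$, we have $|Y-F(\lambda R)|\preceq\lambda\sqrt R$.*

**Proof.** For $R\ge C_0$, goodness implies $j\le\log m$ and $\lambda\ge1/R$. Let $n'$ be the number of objects in the set with level at least $j$. If $j=0$, then $n'=\lambda R$. Otherwise Chebyshev's inequality gives

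$$|n'-\lambda R|\preceq\sqrt{\lambda R}\le\sqrt{C_0}\,\lambda\sqrt R.$$

With probability tending to $1$ as $R$ grows, $n'\le2\lambda R$ and $g$ is injective on these $n'$ objects. Condition on such $\ell$ and $g$.

Suppose first that $f$ is fully random, so that $\mathbb EY=F(n')$. Resampling the cell of one object changes $Y$ by at most one, and changes it with probability at most $2n'/R$. The Efron–Stein inequality [6] gives $\operatorname{Var}Y\le n'^2/R$.

Now let $f$ be $k$-wise independent. By the Bonferroni inequalities, the probability that one or two specified cells are empty differs from the fully random value by at most

$$\binom{n'}k(2/R)^k\le(4eC_0/k)^k\le R^{-4}$$

for large $R$. Expanding the square gives $\mathbb E(Y-F(n'))^2\le n'^2/R+3R^{-2}\le7\lambda^2R$. The lemma follows because $F$ is $2$-Lipschitz on $[0,\infty)$. ∎

Define the *base level* $J(v)$ as the least $j\ge0$ with $\sum_{i\ge j}P_i(v)\le R/2$. It is nondecreasing in $v$.

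We store the current base level. For each cell, we also store in unary the number of levels, from the base upwards, at which it has been hit. An arrival updates one of these numbers. While their sum exceeds $R/2$, we raise the base and decrement all positive numbers. This takes $O(R+\log m)$ bits.

**Lemma 7.** *For every $\eta>0$ there is $C_0$ such that, for all sufficiently large $R$ and every fixed $v\ge1$, the level $J(v)$ is $C_0$-good for the number of distinct objects in $x_1,\dots,x_v$ with probability at least $1-\eta$.*

**Proof.** Condition on the stream. Let $n$ be that number, and write $J=J(v)$ and $\lambda_j=\lambda_j(n)$.

If $\lambda_0>1$, take $j$ with $1<\lambda_j\le2$. Since $F(R)>0.6R$, Lemma 6 gives $P_j(v)>R/2$ with probability tending to $1$. In that event $J>j$, so $\lambda_J\le1$. If $\lambda_0\le1$, this last inequality is automatic.

Next let $j'$ be the least level with $\lambda_{j'}<2/C_0$. The expectation of $\sum_{i\ge j'}P_i(v)$ is at most $2R\lambda_{j'}$, so $\Pr[J>j']\le8/C_0$. Finally, $1\le J\le j'$ implies $\lambda_J\ge1/C_0$. ∎

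### 4.4 Windows with Many Distinct Objects

Whenever the time $W$ is a power of two, we copy the $R$-bit occupancy vector of level $j=J(W)$. We keep updating this copy until time $2W$. During this period we record $P_j(v)$ at the grid points

$$v=W+i\max(1,W/\sqrt R)<2W,\qquad i=0,1,\dots$$

There are at most $\sqrt R$ such points.

At time $2W$, put $D=\min(2W,\log R)$ and consider the curves

$$v\longmapsto\alpha_0-\sum_{d=1}^{D}\alpha_d\binom{2W-v}{d}\Big/\binom{2W}{d},\qquad\alpha_d\in\{0,\dots,R\}.\tag{5}$$

We choose a curve that minimises the largest discrepancy from the recorded values, and keep only its coefficients. This *record* takes $O(\log^2R)$ bits. The levels $J(W)$ are nondecreasing, so their differences can all be stored in unary in $O(\log(mN))$ bits.

For a query $W\le w<2W$, let $v$ be the last grid point not exceeding $w$. The estimate $\hat y_j$ is the value of the stored curve at $v$. If time $2W$ has not yet been reached, it is the recorded value $P_j(v)$. For the analysis, we define $\hat y_j$ in this way for every $j\ge1$, whether or not that level is selected.

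**Lemma 8.** *For every fixed $j\ge1$, we have $|\hat y_j-Q_j(w)|\preceq\sqrt R$.*

**Proof.** Condition on the hash functions. We first show that, if $2W\le N$, some curve (5) is within $3$ of $\mu_j$ on $[W,2W]$.

Let $\Phi_d$ be the number of cells that occur exactly $d$ times in the first $2W$ positions of the level-$j$ stream. Given its multiplicity, the positions of a cell form a uniformly random subset. This yields the rarefaction formula

$$\mu_j(v)=\mu_j(2W)-\sum_{d=1}^{2W}\mathbb E\Phi_d\binom{2W-v}{d}\Big/\binom{2W}{d}.$$

For $v\ge W$, the ratio of binomial coefficients is at most $2^{-d}$. Also $\sum_d\Phi_d\le R$. Dropping the terms $d>D$ therefore costs at most $1$, and rounding the coefficients costs at most $2$.

Let $X=\max_u|P_j(u)-\mu_j(u)|$. Lemma 5 gives $X\preceq\sqrt R$. The best curve has discrepancy at most $X+3$, so $|\hat y_j-\mu_j(v)|\le2X+3$. This bound also holds before compression.

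By (2), $\mu_j(w)-\mu_j(v)\le\sqrt R$. By Lemma 5, $|Q_j(w)-\mu_j(w)|\preceq\sqrt R$. Adding these errors proves the lemma. ∎

### 4.5 Windows with Few Distinct Objects

In this subsection the hash functions are fixed, and $P,Q,\mu$ refer to the level-$0$ stream, which has no blanks. We maintain three structures.

**Blocks.** The positions seen so far are cut into consecutive blocks, numbered $1,\dots,B$ from the newest. Each cell that has occurred is assigned to the block containing its last occurrence. Let $a_i$ be the total length of the first $i$ blocks, and let $r_i=Q(a_i)$ be the number of cells assigned to them. Put $a_0=r_0=0$.

An arrival opens a block of length one and moves its cell there. We then merge blocks $i$ and $i+1$ for as long as some $1\le i<B$ satisfies

$$r_{i+1}-r_{i-1}\le r_{i-1}^2/R.$$

Between merges, an existing block can only lose cells, and the number of cells in newer blocks can only grow. The following invariant therefore holds:

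$$\text{block }i\text{ has length one, or }\ r_i-r_{i-1}\le r_{i-1}^2/R.\tag{6}$$

**Rounded boundaries.** For a boundary at time $t$, we keep an exponent $e$, initially $0$, and the rounded time $\tilde t=2^e\lfloor t/2^e\rfloor$. When $\tau-\tilde t$ reaches $4R2^e$, we increment $e$ and round again. Given the clock, $\tilde t$ is determined by $e$ and the integer $\lfloor(\tau-\tilde t)/2^e\rfloor<4R$.

If $e\ge1$, then $t-\tilde t<2^e$ and $\tau-t\ge R2^e$. We thus know integers $\tilde a_i$ with

$$a_i\le\tilde a_i\le(1+1/R)\,a_i.\tag{7}$$

**Prefix table.** Define thresholds by $\theta_1=1$ and $\theta_{i+1}=\theta_i+\lceil\theta_i/\sqrt R\rceil$, up to $R$. There are $O(\sqrt R\log R)$ of them. For each threshold, we store the first time that $P$ reaches it, rounded up to $1+\log R$ significant bits.

Let $\hat P(v)$ be the largest threshold whose stored time is at most $v$, or zero if there is none. Write $v^-=\lfloor v/(1+1/R)\rfloor$. For $v\le\tau$,

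$$P(v^-)-P(v)/\sqrt R\le\hat P(v)\le P(v),\qquad\mu(v)-\mu(v^-)\le2.\tag{8}$$

The last inequality follows from (2) and $\mu(v)\le\min(R,v)$.

**Lemma 9.** *These structures take $O(R+\log N)$ bits.*

**Proof.** After merging, $r_{i+1}-r_{i-1}\ge\max(1,r_{i-1}^2/R)$ for $1\le i<B$. Hence only $O(\min(2^h,R2^{-h}))$ indices $i$ have $r_{i-1}\in[2^h,2^{h+1})$. Since $r_1\ge1$, summing over $h$ gives $B=O(\sqrt R)$. It also gives $B-i+1=O(R/r_{i-1})$ for $i\ge2$.

By (6), $r_i\le2r_{i-1}$ for $i\ge2$. The $y$th most recent cell thus belongs to one of the $O(R/y)$ oldest blocks.

For each cell, store a flag indicating whether it has occurred. If it has, store its block number, counted from the oldest block, in a prefix-free code of logarithmic length. The total length is

$$O\Big(R+\sum_{y=1}^R\log(R/y)\Big)=O(R).$$

The boundaries and the prefix table take $O(\sqrt R\log R\,(\log R+\log\log N))=O(R+\log N)$ bits. ∎

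For a query $w$, take the largest $i\ge0$ with $\tilde a_i\le w$, and put $r=r_i$. Define

$$\hat y_0=\begin{cases}r,&r<\sqrt R,\\ r+\hat P(w)-\hat P(\tilde a_i),&r\ge\sqrt R.\end{cases}$$

**Lemma 10.** *We have $|\hat y_0-Q(w)|\preceq Q(w)/\sqrt R$, uniformly over the hash functions.*

**Proof.** Put $w'=w-\lfloor2w/R\rfloor$. By (2) and Markov's inequality, $Q(w)-Q(w')\preceq\mu(w)/R$. We claim that

$$0\le Q(w)-r\le Q(w)-Q(w')+\lfloor r^2/R\rfloor.\tag{9}$$

The first inequality holds because $a_i\le w$. If $i=B$, then $a_i=w$ and the claim is immediate. Otherwise $\tilde a_{i+1}\ge w+1$, and (7) gives $a_{i+1}-1\ge w'$. If block $i+1$ has length one, then $a_i\ge w'$ and $r\ge Q(w')$. If it is longer, (6) gives $r+\lfloor r^2/R\rfloor\ge r_{i+1}\ge Q(w')$. This proves (9).

When $r<\sqrt R$, the floor in (9) vanishes. The required bound then follows from (4).

For the other case, put $\kappa=1+\mu(w)/\sqrt R$. The boundary $a_i$ depends on the stream, so we first confine it to a deterministic interval.

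By (9) and $r\le Q(w)\preceq\mu(w)$, we have $Q(w)-r\preceq\kappa^2$. Given $\eta$, choose $C\ge2/\eta$ such that $Q(w)-r<C\kappa^2$ with probability at least $1-\eta$.

Suppose that some $u\le w$ satisfies $\mu(w)-\mu(u)\ge2C\kappa^2$, and take the largest one. The variance bound of Lemma 5 gives

$$\Pr[Q(w)-Q(u)<C\kappa^2]\le2/C\le\eta.$$

Outside the two exceptional events, $a_i>u$. So, whether or not such a $u$ exists,

$$\mu(w)-\mu(a_i)<2C\kappa^2$$

with probability at least $1-2\eta$. By (8), the points $w,w^-,a_i,\tilde a_i,\tilde a_i^-$ then all lie in the deterministic interval

$$I=\{v\le w:\mu(w)-\mu(v)\le2C\kappa^2+2\}.$$

Apply Lemma 5 and Markov's inequality to both $P$ and $Q$ on $I$. Except with a further probability $\eta$, all their increments on $I$ are within $O_\eta(\kappa)$ of the corresponding increments of $\mu$, and also $P(w)/\sqrt R=O_\eta(\kappa)$. Moreover, (2) and (7) give $\mu(\tilde a_i)-\mu(a_i)\le1$. Using (8), we obtain

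$$\hat P(w)-\hat P(\tilde a_i)=\mu(w)-\mu(a_i)+O_\eta(\kappa)=Q(w)-r+O_\eta(\kappa).$$

On the event $r\ge\sqrt R$, we have $\kappa\le(Q(w)+\mu(w))/\sqrt R$. Now (4) completes the proof. ∎

### 4.6 Query Algorithm

**Algorithm 1** Approximating $n(\tau,w)$

1. Let $W$ be the power of two with $W\le w<2W$, and let $j=J(W)$.
2. If $j=0$, compute $\hat y_0$ as in Section 4.5. Otherwise compute $\hat y_j$ as in Section 4.4.
3. Return $2^jF^{-1}(\hat y_j)$, or zero if $\hat y_j\notin[0,R)$.

**Theorem 2.** *Fix $\delta\in(0,1)$. For $0<\epsilon\le1/2$, there is a sketch that is $(\epsilon,\delta)$-accurate on all exchangeable streams and uses*

$$O_\delta\big(\epsilon^{-2}+\log m+\log N\log^2(1/\epsilon)\big)$$

*bits. If only one window length, known in advance, is queried, then $O_\delta(\epsilon^{-2}+\log(mN))$ bits suffice.*

**Proof.** Let $P,Q,\mu$ now refer to the original objects, and put $n=Q(w)$. By (2), $\mu(W)\le\mu(w)\le2\mu(W)$. By (4), except with probability $\delta/4$, the numbers $P(W)$, $n$ and $\mu(w)$ are within a constant factor $C$ of each other. By Lemma 7, except with probability $\delta/4$, the level $J(W)$ is $C_0$-good for $P(W)$. All constants here depend only on $\delta$.

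Let $\mathcal G$ be the deterministic set of levels that are $C_0C$-good for $\mu(w)$. Its size is $O_\delta(1)$. On the two events above, $J(W)\in\mathcal G$, and every level in $\mathcal G$ is $C_1$-good for $n$, where $C_1=C_0C^2$.

For each $j\in\mathcal G$, apply Lemma 6 conditionally on the stream. Also apply Lemma 8 if $j\ge1$, using $\lambda_j(n)\ge1/C_1$. If $j=0$, apply Lemma 10 instead, using $Q_0(w)\le n=\lambda_0(n)R$. A union bound over $\mathcal G$ shows that, with total probability at least $1-\delta$, the selected level satisfies

$$|\hat y_j-F(\lambda R)|=O_\delta(\lambda\sqrt R),\qquad\lambda=\lambda_j(n)\le C_1.$$

On $[0,2\lambda R]$ we have $F'\ge16^{-C_1}$. For large $R$, it follows that $|F^{-1}(\hat y_j)-\lambda R|=O_\delta(\lambda\sqrt R)$. Since $n=2^j\lambda R$, the relative error of the answer is $O_\delta(R^{-1/2})$. A suitable $R=\Theta_\delta(\epsilon^{-2})$ makes it at most $\epsilon$.

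There are at most $\log N$ records, each of $O(\log^2R)$ bits. Everything else takes $O(R+\log(mN))$ bits. For one window length known in advance, only one record has to be kept. ∎

Theorems 1 and 2 match for fixed $\delta\le1/3$, $\epsilon\le\epsilon_0$, $m=N^{\Theta(1)}$ and $\min(m,N)\ge\epsilon^{-2}$.

## 5 Arbitrary Time-stamps

In [16], a query specifies a time $t$ and concerns all elements whose time-stamps are at least $t$. Let the time-stamps now be any increasing sequence in $[T]$, chosen independently of the objects. The sketch must then also remember approximately when elements arrived.

The exponential histogram of Datar *et al.* [5] does this deterministically in $O(\epsilon^{-1}\log N\log T)$ bits. For any $t$, it gives an $\epsilon$-approximation of the number of elements with time-stamp at least $t$. The matching lower bound below follows the ideas of [1, 5].

**Theorem 3.** *Fix $0<\delta\le1/3$. Let $\epsilon$ be sufficiently small, $\epsilon^{-2}\le N\le m\le N^{O(1)}$ and $T\ge N^3$. With exchangeable objects and arbitrary time-stamps as above, $(\epsilon,\delta)$-accuracy takes $\Theta_\delta(\epsilon^{-2}+\epsilon^{-1}\log N\log T)$ bits.*

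**Proof.** *Upper bound.* Suppose that the window has $w$ elements. A histogram with accuracy $\epsilon'/2$ yields an integer $\hat w\in[(1-\epsilon')w,w]$. In particular, it detects empty windows. The value $\hat w$ does not depend on the objects, so Theorem 2 applies to the query $\hat w$.

Given the multiset, (2) bounds the expectation of $n(\tau,w)-n(\tau,\hat w)$ by $\epsilon'\mu(w)$. By Markov's inequality and (4), this difference is $O_\delta(\epsilon')\,n(\tau,w)$ with probability at least $1-\delta/2$. Take $\epsilon'$ to be a small multiple of $\epsilon$, and use Theorem 2 with parameters $\epsilon/2$ and $\delta/2$.

*Lower bound.* Lemma 4 supplies the term $\epsilon^{-2}$. For the other term, use $N$ different objects in random order.

Put $c_0=0$ and $c_{g+1}=\lfloor(1+3\epsilon)c_g\rfloor+1$. Let $H$ be the last index with $c_H\le N$, and then redefine $c_H=N$. As $\epsilon N\ge\sqrt N$, we have $H=\Omega(\epsilon^{-1}\log N)$. Divide the stream into groups, where the $g$th newest has $c_g-c_{g-1}$ elements.

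Let $\beta=\lfloor\log(T/N^2)\rfloor=\Omega(\log T)$. Reserve for each group, in stream order, $2^\beta$ consecutive slots of $N$ ticks each. Place group $g$ in an independent uniformly random slot $z_g$ among its own.

A query at the start of slot $y$ of group $g$ has true answer $c_g$ if $z_g\ge y$, and $c_{g-1}$ otherwise. An $\epsilon$-approximation distinguishes these cases. Given the higher bits of $z_g$, one query therefore recovers the next bit with probability at least $2/3$. By the chain rule and Fano's inequality, the final state has $\Omega(H\beta)$ bits. ∎

## 6 Conclusions

We have determined the space needed to count distinct objects over windows of arbitrary lengths in random order, at constant confidence and in the parameter ranges stated above. For windows specified by their number of elements, the cost $\epsilon^{-2}$ is paid once. Each doubling of the range of lengths then adds $\Theta(\log^2(1/\epsilon))$ bits.

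Our guarantee is per query, and we have not determined the optimal dependence on $\delta$. Independent repetition does not settle this, because all copies of a sketch see the same random order. We also leave open whether the optimal space can be combined with fast updates.
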